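# Relational Pooling of Convolutional Networks Becomes Universal at Receptive Field About √n

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational Pooling (RP) turns a convolutional neural network (CNN) into a graph model by averaging it over all orderings of the adjacency matrix. This work asks how large the receptive field of a CNN with global pooling must be for the average to represent every function of $n$-vertex graphs. We show that radius $O(\sqrt n)$ suffices and that radius $\Omega(\sqrt{n/\log n})$ is necessary, already for connectivity. The upper bound rests on a combinatorial theorem: every graph has an ordering, computable in expected polynomial time, whose adjacency matrix is determined by its set of patches of side $O(\sqrt n)$. No canonical orientation avoids the lower bound for universality. With one uniformly random ordering, as in $\pi$-SGD, the threshold for identifying connected graphs of bounded degree is $\Theta(\sqrt{n\log n})$.

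## 1 Introduction

Murphy et al. (2019) obtain an isomorphism-invariant model by averaging an order-sensitive network $\vec f$ over vertex orderings. They prove that the average is maximally expressive when $\vec f$ is a universal approximator, and they propose a CNN on the adjacency tensor as one choice of $\vec f$.

However, a CNN with a limited receptive field and global pooling is not a universal approximator. It learns which patches occur in the matrix, and how often, but not where. The existing guarantee therefore applies only when the receptive field is comparable to the whole matrix, which takes $\Omega(n)$ layers of $3\times3$ convolutions. Yet RP shows the network every ordering, and some orderings may be easier to reassemble from patches than others. In this work we determine how much this helps.

*Contributions.* (1) We prove that RP makes CNNs of radius $O(\sqrt n)$ universal on $n$-vertex graphs. One efficiently sampled ordering can replace the average. (2) We prove a lower bound of $\Omega(\sqrt{n/\log n})$, valid for any width and any choice of orientation. (3) We find the order of the radius needed under uniform sampling on connected graphs of bounded degree. It is strictly larger than the radius in (1).

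## 2 Relational Pooling of CNNs

**Notation.** Graphs are undirected, have $n$ vertices, and may carry edge attributes from a finite set. Thus a graph $G$ is a symmetric function $a(u,v)\in\Sigma$ on pairs of distinct vertices, where $\Sigma$ is finite and $0\in\Sigma$ denotes a non-edge. Unattributed graphs have $\Sigma=\{0,1\}$. We omit vertex features, which bypass the CNN in the architecture of Murphy et al.

An ordering $\pi=(v_1,\dots,v_n)$ gives a *picture* $P=P_{G,\pi}$ on $\mathbb Z^2$:

$$P(x,y)=\begin{cases}a(v_x,v_y)&x,y\in[n],\ x\ne y,\\ \circ&x=y\in[n],\\ \bot&\text{otherwise.}\end{cases}$$

Here $\circ$ is a marked self-loop and $\bot$ is padding. This is what a network sees with one-hot channels for $\Sigma\cup\{\circ\}$ and zero padding. Our upper bounds use these two marks, and our lower bounds hold with or without them.

Distances between cells are in $\ell_\infty$. The *$R$-window* at $p\in[n]^2$ is the array $(P(p+z))_{\|z\|_\infty\le R}$, where $R\ge1$. The *histogram* $H_R(P)$ is the multiset of these $n^2$ windows.

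**RP-CNN.** A *CNN of radius $R$* and its *RP-CNN* are

$$\vec f(P)=\psi\Big(\sum_{W\in H_R(P)}\phi(W)\Big),\qquad \bar{\bar f}(G)=\frac1{n!}\sum_\pi \vec f(P_{G,\pi}),\tag{1}$$

with $\phi$ and $\psi$ arbitrary. This is Equation 3 of Murphy et al. with global pooling.

A stack of $R$ stride-one $3\times3$ convolutions, followed by global sum pooling and an MLP, has this form. Conversely, a wide enough ReLU network of this kind computes any function of $H_R$. Its convolutions copy each window into the channels and compare it with every possible window, pooling returns the counts, and the MLP interpolates.

### 2.1 Representation Power of RP-CNN

We call a class of models *universal* if it contains every real isomorphism-invariant function of $n$-vertex graphs.

*Definition 1.* An ordering $\pi$ is an *$R$-certificate* for $G$ if $P_{G,\pi}$ is the only picture of an $n$-vertex graph all of whose $R$-windows occur in $P_{G,\pi}$. ◊

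**Theorem 2.1.** *Let $R=17\lceil4\sqrt n\rceil$. Every graph $G$ has an $R$-certificate, and one can be found in expected polynomial time. There is a polynomial-size CNN of radius $R$ whose RP-CNN is positive on $G$ and zero on all graphs not isomorphic to $G$. Hence RP-CNNs of radius $R$ are universal.*

The proofs are in the Supplementary Material. One cannot simply make all windows distinct, since sparse graphs and graphs with many twins force repetitions. We instead order the vertices so that repeated windows never mislead the reconstruction.

**Remark 2.1.** The nonlinearity $\psi$ inside the average is essential. If $\psi$ is linear, (1) is an instance of $k$-ary RP with $k=4R+2$. For $k<n$ that class is not universal, because its dimension is at most the number of $k$-vertex graphs.

The exponent $1/2$ cannot be improved. From now on, $c>0$ is a small absolute constant and $n$ is sufficiently large.

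**Theorem 2.2.** *Let $R\le c\sqrt{n/\log n}$. On unattributed graphs, no RP-CNN of radius $R$ equals the indicator of connectivity. Moreover, no threshold of a scalar RP-CNN of radius $R$ decides whether the number of triangles is even.*

### 2.2 RP-CNN Tractability

#### 2.2.1 Tractability via orientations

Canonical and poly-canonical orientations replace the uniform average in (1) by orderings chosen for the input graph. The same bounds govern them.

**Theorem 2.3.**

*(a) Let $R=17\lceil4\sqrt n\rceil$. There is an isomorphism-invariant randomized orientation, running in expected polynomial time, with the following property. For every invariant function $g$, some CNN of radius $R$ outputs $g(G)$ on every ordering of $G$ that the orientation can return.*

*(b) Let $mR\le c\sqrt{n/\log n}$. For any rule assigning $m$ orderings to each graph, two nonisomorphic graphs receive the same list of $m$ histograms.*

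*(c) Let $R\le c\sqrt{n/\log n}$, and fix any weights $\mu_G(\pi)$. The functions $G\mapsto\sum_\pi\mu_G(\pi)\vec f(P_{G,\pi})$, with $\vec f$ of radius $R$, are not universal.*

In (a), a single pass is exact, so this network has no sampling variance and no Jensen gap. Part (b) covers learned orientations and arbitrary downstream networks.

#### 2.2.2 Tractability via $\pi$-SGD

The objective of $\pi$-SGD is the expected loss of one pass on a uniformly random ordering. A small objective therefore requires single passes to be accurate.

**Theorem 2.4.** *Fix $\Delta\ge3$, and consider connected unattributed graphs of maximum degree at most $\Delta$ under one uniformly random ordering.*

*(a) Some CNN of radius $O_\Delta(\sqrt{n\log n})$ outputs the isomorphism class of each such graph with probability $1-o(1)$.*

*(b) For every CNN of radius $R\le c\sqrt{n\log n}$, there is such a graph on which this probability is $o(1)$.*

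## 3 Related Work

The closest result is Theorem 2.1 of Murphy et al. (2019), which assumes a universal $\vec f$. Universality results for frame averaging (Puny et al., 2022) and learned canonicalization (Kaba et al., 2023) likewise start from a universal backbone. Quantitative studies of related models concern small subgraphs (Cotta et al., 2021) or message passing with random features (Nerem et al., 2026). CNNs have also been applied to normalized neighborhoods (Niepert et al., 2016) and to images of node embeddings (Tixier et al., 2019). We know of no earlier sublinear receptive-field guarantee covering all graphs.

Reconstruction from patches is a form of shotgun assembly (Mossel & Ross, 2019). Ding & Liu (2023) and Narayanan & Yap (2022) found thresholds for arrays with independent random entries, where patches of side about $\sqrt{\log n}$ suffice in two dimensions. Here the array is adversarial, and our only freedom is to permute its rows and columns simultaneously.

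Theorem 2.2 follows the tradition of Minsky & Papert (1969), who used symmetrization and parity to limit local perceptrons. Our construction must defeat all $n!$ layouts at once, with an arbitrary function after pooling. We borrow two elementary tools: the separation of vectors by few coordinates (Bondy, 1972), and the notion of a corner from twin-width (Bonnet et al., 2022).

## 4 Conclusions

The least radius at which RP-CNNs are universal lies between $\Omega(\sqrt{n/\log n})$ and $O(\sqrt n)$. For plain $3\times3$ networks, these are bounds on depth. Our results concern representation rather than training, and we have not optimized the constants.

Two questions remain open. The first is the gap of $\sqrt{\log n}$. The second is whether the exact average at a much smaller radius can still give distinct values to all graphs, so that a nonlinear network *outside* the average recovers universality. Theorem 2.3(b) excludes this only for a limited number of orderings.

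## References

Bondy, J. A. Induced subsets. *J. Combin. Theory B*, 1972.

Bonnet, É., Kim, E. J., Thomassé, S., and Watrigant, R. Twin-width I: Tractable FO model checking. *J. ACM*, 2022.

Cotta, L., Morris, C., and Ribeiro, B. Reconstruction for powerful graph representations. *NeurIPS*, 2021.

Ding, J. and Liu, H. Shotgun assembly threshold for lattice labeling model. *Probab. Theory Related Fields*, 2023.

Kaba, S.-O. et al. Equivariance with learned canonicalization functions. *ICML*, 2023.

Minsky, M. and Papert, S. *Perceptrons*. MIT Press, 1969.

Mossel, E. and Ross, N. Shotgun assembly of labeled graphs. *IEEE Trans. Netw. Sci. Eng.*, 2019.

Murphy, R. L., Srinivasan, B., Rao, V., and Ribeiro, B. Relational pooling for graph representations. *ICML*, 2019.

Narayanan, B. and Yap, C. Reconstructing random pictures. arXiv:2210.09410, 2022.

Nerem, R. R., Black, M., Vasileiou, A., Morris, C., and Wang, Y. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.

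Niepert, M., Ahmed, M., and Kutzkov, K. Learning convolutional neural networks for graphs. *ICML*, 2016.

Puny, O. et al. Frame averaging for invariant and equivariant network design. *ICLR*, 2022.

Read, R. C. An introduction to chromatic polynomials. *J. Combin. Theory*, 1968.

Tixier, A. J.-P., Nikolentzos, G., Meladianos, P., and Vazirgiannis, M. Graph classification with 2D convolutional neural networks. *ICANN*, 2019.

# Supplementary Material

## Proof of Theorem 2.1

*Preliminaries.* Fix an integer $b\ge4\sqrt n$, and put $R=17b$ and $B=\lceil n/b\rceil$. Split $[n]$ into consecutive intervals $I_1,\dots,I_B$, all of length $b$ except possibly the last. We will partition the vertices into blocks $X_1,\dots,X_B$ and place $X_t$ in the positions $I_t$. Write $U_t=X_t\cup\dots\cup X_B$.

Let $u\in X_s$ and $s<t$. The *tail* of $u$ at $t$ is the vector $(a(u,w))_{w\in U_t}$, and its *trace* at $t$ is $(a(u,w))_{w\in X_t}$. Block $s$ is *live* at $t$ if one of its vertices has a nonconstant tail. It is *rich* at $t$ if its vertices have at least nine distinct tails. A block $s$ that is live at $t$ is live at every $t'$ with $s<t'\le t$. A vertex set is *homogeneous* if $a$ is constant on its pairs.

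The partition is *good* if the following hold for all $s,s'<t<B$, where $s=s'$ is allowed.

- **(B1)** If $s$ is live at $t$, some vertex of $X_s$ has a nonconstant trace at $t$.
- **(B2)** If $s$ is rich at $t$, the vertices of $X_s$ have at least nine distinct traces at $t$.
- **(B3)** If neither $s$ nor $s'$ is rich at $t$, vertices of $X_s\cup X_{s'}$ with equal traces at $t$ have equal tails at $t$.
- **(B4)** If $t>1$ and $U_t$ is not homogeneous, then $t-1$ is live at $t$.

### Choosing the blocks

**Lemma 1.** *A good partition exists and can be computed in polynomial time.*

*Proof.* Suppose $X_1,\dots,X_{t-1}$ are chosen and $t<B$. Then $U_t$ and all tails at $t$ are known. From each rich block select nine distinct tails, and from each other block select all its tails.

Some set of at most $9(t-1)$ coordinates distinguishes all distinct selected tails. Indeed, while two of them agree on the chosen coordinates, we add a coordinate where they differ, which increases the number of distinct restrictions. For each live block, also add two coordinates at which one of its tails takes different values. Call the resulting set $Z\subseteq U_t$. Any $X_t\supseteq Z$ satisfies (B1)–(B3).

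If $U_t\setminus Z$ is homogeneous, so is $U_{t+1}$. Otherwise it contains distinct $u,w,w'$ with $a(u,w)\ne a(u,w')$. In that case, if $t+1<B$, put $u$ in $X_t$ and keep $w,w'$ out. This gives (B4) at $t+1$.

We have prescribed at most $11(t-1)+1<11n/b<b$ members of $X_t$, and we choose the rest arbitrarily. The last block takes the remaining vertices. ∎

### Ordering within blocks

Fix a good partition, order each block independently and uniformly, and let $P$ be the resulting picture. A set of cells $Q$ *repeats under* $(\delta,\eta)$ if $P(z)=P(z+(\delta,\eta))$ for all $z\in Q$.

**Lemma 2.** *With probability at least $1-1/(2\sqrt n)$, the following hold for all $s<t<B$.*

- **(N1)** *If $s\le t-9$ is live at $t$, then $I_s\times(I_{t-8}\cup\dots\cup I_t)$ does not repeat under any $(\delta,\eta)$ with $\eta\ne0$.*
- **(N2)** *If $s$ is rich at $t$, then $I_s\times I_t$ does not repeat under any $(\delta,0)$ with $\delta\ne0$.*
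- **(N3)** *If $t\ge5$ and $U_t$ is not homogeneous, then $\bigcup_{j=t-3}^{t}I_{j-1}\times I_j$ does not repeat under any $(\delta,\delta)$ with $\delta<0$.*

*Proof.* Let a function $g$ on a block of size $b$ take at least $k$ values, with multiplicities $b_i$. Reveal the positions of the block in a fixed order, predicting each value of $g$ from the vertices already revealed. By induction on $b$, all predictions are correct with probability at most

$$\frac{\prod_i b_i!}{b!}\le\frac{(b-k+1)!}{b!}.\tag{2}$$

We apply this to each possible repetition.

(N1) At least seven of $I_{t-8},\dots,I_t$ are disjoint from $I_s+\delta$. Condition on the orders of all blocks other than these. Reveal the remaining positions in increasing order if $\eta<0$, and in decreasing order otherwise. When position $y$ is reached, the column $(P(x+\delta,y+\eta))_{x\in I_s}$ is known. A repetition requires it to predict $g(v_y)=(a(v_x,v_y))_{x\in I_s}$. By (B1), $g$ is nonconstant on each of these blocks. By (2), the probability is at most $b^{-7}$.

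(N2) Condition on the orders of all blocks except $X_s$. Reveal $I_s$ in increasing order if $\delta<0$, and in decreasing order otherwise. Row $x+\delta$ must predict the trace of $v_x$ at $t$. By (B2) and (2), the probability is at most $(b-7)^{-8}$.

(N3) Reveal all positions in increasing order. For $y\in I_j$, the known column $(P(x+\delta,y+\delta))_{x\in I_{j-1}}$ must predict $(a(v_x,v_y))_{x\in I_{j-1}}$. Since $U_j\supseteq U_t$ is not homogeneous, (B4) and (B1) show that this function of $v_y$ is nonconstant on $X_j$. The probability is at most $b^{-4}$.

Only shifts with $|\delta|,|\eta|<n$ matter, and there are at most $n/32$ pairs $s<t<B$. If there is any such pair, then $n>2b$, so $b>32$. The total failure probability is thus at most

$$\frac n{32}\big(4n^2b^{-7}+2n(b/2)^{-8}\big)+n^2b^{-5}\le\frac1{2\sqrt n}.\qquad∎$$

From now on, $P$ satisfies (N1)–(N3), and $P'$ is any picture all of whose $R$-windows occur in $P$. We will show that $P'=P$.

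### Telling the two triangles apart

Write $h(x,y)=y-x$. A cell is *upper* if $h>0$ and *lower* if $h<0$. Suppose two cells, possibly of different pictures, have equal $r$-windows. The symbols $\circ$ and $\bot$ give two facts.

- **(F1)** If one cell has $|h|\le r$, both have the same $h$.
- **(F2)** If one cell has row index at most $r$, both have the same row index.

A cell $(x,y)$ is a *corner* if the $2\times2$ matrix in rows $x-1,x$ and columns $y-1,y$ has entries in $\Sigma$, distinct rows, and distinct columns. The following observation is due to Bonnet et al. (2022).

- **(F3)** A rectangle with entries in $\Sigma$ that contains no such $2\times2$ matrix has all rows equal or all columns equal.

To see this, suppose two adjacent columns differ in some row. The same pair of entries must then appear in the neighboring rows, and so in every row. Thus both columns are constant and no row is constant. Symmetrically, two distinct adjacent rows would both be constant, so there are none.

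For $x\ge2$, let $J(x)$ be the union of the intervals containing $x-1$ and $x$. All its elements are within distance $b$ of $x$.

**Lemma 3.** *An upper and a lower corner of $P$ have different $10b$-windows.*

*Proof.* Suppose the windows are equal. By (F1), both corners have $|h|>10b$. Let the upper corner be $(x,y)$, with $y\in I_t$. One of the rows $x-1,x$ is nonconstant on columns $y-1,y$. Its block $s$ is therefore live at $t-1$, and $s\le t-10$.

The rectangle of (N1) for $(s,t-1)$ lies inside the window, so the two corners have the same column index. The same argument, applied to the transposed cells, shows that they have the same row index. This is a contradiction. ∎

**Lemma 4.** *If a corner $q$ of $P'$ and a cell $p$ of $P$ have equal $10b$-windows, they lie on the same side of the diagonal.*

*Proof.* The cell $p$ is a corner. By Lemma 3, we may replace it by a cell of $P$ with the same $R$-window as $q$. Suppose some such pair lies on opposite sides. After transposing both cells if necessary, $h(q)<0<h(p)$. Choose such a pair with $h(q)$ least. By (F1), $h(p)>R$.

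Write $p=(x,y)$ with $y\in I_t$, and consider the rectangle $J(x)\times I_{t-3}$ of $P$, which lies above the diagonal. Since $p$ is a corner, one of the blocks of $J(x)$ is live at $t-3$. By (B1), the rectangle has two distinct columns. Also, $v_{x-1}$ and $v_x$ have distinct tails at $t-3$. So the rectangle has two distinct rows, by (B2) if one of these blocks is rich and by (B3) otherwise.

By (F3), it contains an upper corner $p_1$. This corner is within distance $4b$ of $p$. It is more than $2b$ columns to the left and at most $b$ rows away, so $h(p_1)<h(p)$.

Then $q_1=q+p_1-p$ is a corner of $P'$ with $h(q_1)<h(q)$ and with the same $10b$-window as $p_1$. The $R$-window of $q_1$ occurs at some corner $p_2$ of $P$, which is upper by Lemma 3. The pair $(q_1,p_2)$ contradicts minimality. ∎

### Reconstruction

**Lemma 5.** *$P'=P$.*

*Proof.* Suppose not. Among the upper cells where the pictures differ, choose $q=(x,y)$ with $y$ least, and then with $x$ least. Let $p=q+(\delta,\eta)$ be a cell of $P$ whose $R$-window is that of $q$ in $P'$. The pictures agree on all cells with both coordinates less than $y$. Hence $P(q)\ne P(p)$, while

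$$P(z)=P(z+(\delta,\eta))\quad\text{if }\|z-q\|_\infty\le R\text{ and both coordinates of }z\text{ are less than }y.\tag{3}$$

*Case 1: $h(q)\le10b$.* By (F1), $\delta=\eta\ne0$. By (F2), both row indices exceed $R$. These statements and (3) involve only $P$ and are symmetric in $p$ and $q$, so we may assume $\delta<0$. Let $x\in I_s$, so that $s\ge18$.

The set in (N3) for $t=s-3$ lies within distance $h(q)+7b\le R$ of $q$, so it repeats by (3). Therefore $U_{s-3}$ is homogeneous, with value $P(q)$.

Put $J=I_{s-3}\cup I_{s-2}\cup I_{s-1}$. By (3), all off-diagonal entries of $P$ on $(J+\delta)^2$ equal $P(q)$. The interval $J+\delta$ contains two consecutive intervals $I_{j-1},I_j$, which precede both coordinates of $p$. By (B1), block $j-1$ is not live at $j$. By (B4), $U_j$ is homogeneous, and its value, read off from $I_j\times I_j$, is $P(q)$. Thus $P(p)=P(q)$, a contradiction.

*Case 2: $h(q)>10b$ and $p$ is upper.* By (F1), $h(p)>10b$. Let $q\in I_s\times I_t$ and $p\in I_{s'}\times I_{t'}$, so that $s\le t-10$ and $s'\le t'-10$.

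If $s$ is not live at $t-1$ and $s'$ is not live at $t'-1$, then $P(q)$ and $P(p)$ equal the entries immediately to their left. Those entries agree by (3), which is impossible.

So one of the two blocks is live. Its rectangle in (N1) repeats under $(\delta,\eta)$ or $(-\delta,-\eta)$ by (3). Hence $\eta=0$, $t'=t$ and $\delta\ne0$. By (3) and (N2), neither $s$ nor $s'$ is rich at $t-1$. By (3) and (B3), $v_x$ and $v_{x+\delta}$ have equal tails at $t-1$. Again $P(q)=P(p)$, a contradiction.

*Case 3: $h(q)>10b$ and $p$ is lower.* By (F1), $h(p)<-R$. The row index of $p$ thus exceeds $R$, and $x>R$ by (F2). Let $q\in I_s\times I_t$, and consider the rectangle $J(x)\times[\min I_{t-1},\,y]$ of $P'$. It lies above the diagonal and within distance $2b$ of $q$.

A corner $q_1$ in this rectangle would share its $10b$-window with the lower cell $q_1+p-q$ of $P$, contrary to Lemma 4. By (F3), the rectangle has equal columns or equal rows. Recall that $P$ and $P'$ agree on $J(x)\times I_{t-1}$.

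If the columns are equal, (B1) shows that $s$ is not live at $t-1$. Then
$$P(x,y)=P(x,y-1)=P'(x,y-1)=P'(x,y).$$
If the rows are equal, (B2) shows that no block of $J(x)$ is rich at $t-1$. By (B3), $v_{x-1}$ and $v_x$ have equal tails at $t-1$. Then
$$P(x,y)=P(x-1,y)=P'(x-1,y)=P'(x,y).$$
Both conclusions contradict the choice of $q$. ∎

*Proof of Theorem 2.1.* Take $b=\lceil4\sqrt n\rceil$ and compute a good partition. Shuffle its blocks until (N1)–(N3) hold, which can be checked in polynomial time. By Lemmas 2 and 5, this takes at most two attempts in expectation and yields a certificate, with picture $P$.

Let $\phi(W)=0$ if $W$ occurs in $P$ and $\phi(W)=1$ otherwise, and let $\psi(z)=\max(0,1-z)$. This network tests at most $n^2$ windows, so it has polynomial size. It outputs $1$ on $P$ and $0$ on every other picture. Its RP-CNN is therefore $|\mathrm{Aut}(G)|/n!$ times the indicator of the isomorphism class of $G$. Functions of the form (1) are closed under linear combinations, which gives universality. ∎

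## Proof of Theorem 2.2

*Preliminaries.* In an ordered unattributed graph $U$, identify each edge with its upper cell $(x,y)$. The cell is *interior* if $x>2R$, $y\le n-2R$ and $y-x>4R$. An edge is *free* if it is interior and at distance more than $2R$ from every other edge of $U$.

In any spanning subgraph of $U$, a window that contains the cell of a free edge, or its transpose, is zero everywhere else. Consequently:

- **(F4)** Adding a free edge to a spanning subgraph of $U$ changes its histogram by one fixed signed multiset, independent of the edge and of the subgraph.

Put $T=\lceil n\log_2n\rceil$, so that $n!<2^T$, and put $N=9mT$. Split the vertices into $V_1,\dots,V_4$, each of size at least $\lfloor n/4\rfloor$. Let $S$ be the star joining one vertex of $V_1$ to all of $V_3\cup V_4$.

**Lemma 6.** *Let $mR\le c\sqrt{n/\log n}$. There are distinct edges $e_1,\dots,e_N$ between $V_1$ and $V_2$, and distinct edges $e'_1,\dots,e'_N$ between $V_3$ and $V_4$, with two properties. First, the $e_i$ connect $V_1\cup V_2$. Second, in every ordering, the graph $U$ formed by these edges and $S$ has at most $6T$ edges that are not free.*

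*Proof.* Fix $S$, and fix the first $e_i$ to form a spanning tree of $V_1\cup V_2$. This gives $n-1$ fixed edges. Choose the others one at a time, uniformly among the unused pairs of the required type. Since $N=o(n^2)$, there are always at least $n^2/32$ choices.

Fix an ordering. Call a random edge *bad* if it is not interior or is within distance $2R$ of a fixed or earlier edge. At each step, the number of bad choices is at most

$$8Rn+3N(4R+1)^2\le83NR^2.$$

Given the past, an edge is thus bad with probability at most $\beta=2656NR^2/n^2$. The probability of at least $T$ bad edges is at most

$$\binom{2N}{T}\beta^T\le(18em\beta)^T\le2^{-T},$$

since $m\beta=O(m^2R^2\log n/n)$ and $c$ is small. By a union bound, some outcome has fewer than $T$ bad edges in all $n!$ orderings.

An edge that is not free is fixed, or bad, or within distance $2R$ of a later edge, which is then bad. Random edges that are not bad are pairwise more than $2R$ apart, so at most four of them lie within distance $2R$ of any cell. Hence at most $n+5T\le6T$ edges are not free. ∎

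For $z\in\{0,1\}^N$, let $G_z$ consist of $S$, the edges $e_i$ with $z_i=1$, and the edges $e'_i$ with $z_i=0$. Write $|z|=\sum_i z_i$.

*Proof of Theorem 2.2.* Take $m=1$. Since $N>6T$, each ordering $\pi$ has an index $i$ for which both $e_i$ and $e'_i$ are free in $U$. By (F4), flipping $z_i$ preserves the histogram. Hence $\sum_z(-1)^{|z|}\vec f(P_{G_z,\pi})=0$. Averaging over $\pi$ gives

$$\sum_z(-1)^{|z|}\,\bar{\bar f}(G_z)=0.\tag{4}$$

The graph $G_z$ has exactly $N-|z|$ triangles. By (4), $\bar{\bar f}$ has the same mean on the two parity classes of this family, so no threshold separates them.

Next, $G_z$ is connected exactly when $\{e_i:z_i=1\}$ connects $V_1\cup V_2$. Whitney's expansion of the chromatic polynomial of a graph $(V,E)$ is $\sum_{F\subseteq E}(-1)^{|F|}\lambda^{\kappa(F)}$, where $\kappa(F)$ counts the components of $(V,F)$. Its coefficient of $\lambda$ is nonzero for every connected graph (Read, 1968). For the graph $(V_1\cup V_2,\{e_1,\dots,e_N\})$, this coefficient equals $\sum_z(-1)^{|z|}\mathbf 1[G_z\text{ is connected}]$. So the indicator of connectivity violates (4). ∎

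## Proof of Theorem 2.3

(a) Relabel the input uniformly at random and run the algorithm of Theorem 2.1. The law of the resulting picture depends only on the isomorphism class. Certificates of nonisomorphic graphs have different histograms, so on these pictures $g$ is a function of the histogram.

(b) Use the graphs $G_z$ with $N=9mT$. They represent at least $2^N/n!\ge2^{8mT}$ isomorphism classes, and they all have the same number of edges. By (F4), the histogram of $G_z$ in a given ordering is determined by which non-free edges of $U$ it contains. Over all $z$ and all orderings there are therefore at most $n!\,2^{6T}\le2^{7T}$ histograms. This leaves at most $2^{7mT}$ lists, fewer than the number of classes.

(c) Take $m=1$ and one $G_z$ from each class. On these graphs, the weighted average depends linearly on the values of $\vec f$ at no more than $2^{7T}$ histograms. The represented functions thus span a space of dimension at most $2^{7T}$, whereas there are at least $2^{8T}$ classes. ∎

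## Proof of Theorem 2.4

(a) Let $b=\lceil C\sqrt{n\log n}\rceil$, with $C$ large in terms of $\Delta$, and cut the random ordering into blocks. Given the blocks, their internal orders are independent and uniform. By Lemmas 2 and 5, it suffices to show that the partition is good with probability $1-o(1)$. The ordering is then a $17b$-certificate with probability $1-o(1)$, and one CNN decodes all certificates.

The graph has at least $n-1$ edges, so it has a matching $M$ of size at least $n/(2\Delta)$. Fix $s<t<B$. Put each vertex independently in $Y$ with probability $b/(2n)$, in $Y'$ with the same probability, and otherwise in neither. With probability $1-e^{-\Omega(b)}$, both sets have size at most $b$. On that event, completing them at random to disjoint sets of size $b$ gives the law of $(X_s,X_t)$.

The number of edges of $M$ between $Y$ and $Y'$ is binomial with mean at least $b^2/(4\Delta n)$. By Chernoff's bound, with probability at least $1-n^{-2}$, at least $9\Delta$ vertices of $X_s$ have a nonzero trace at $t$. At most $\Delta$ vertices share a nonzero trace. So there are nine distinct traces, and one of them is nonconstant.

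With probability $1-o(1)$ this holds for all pairs $s<t<B$. Then (B1), (B2) and (B4) hold, and (B3) is vacuous.

(b) For even $n$, let $K$ be the $n$-vertex tree obtained from a path by attaching a leaf to each inner vertex. For odd $n$, take this tree on $n-1$ vertices and subdivide an edge between two vertices of degree three. The tree $K$ has at least $n/2$ leaves and at most eight automorphisms.

Form $G$ by adding $k=\lfloor n^{1/4}\rfloor$ edges $e_1,\dots,e_k$, each an independent uniform pair of leaves. They form a matching with probability $1-o(1)$. In that case $G$ is connected with maximum degree three, and the added edges are exactly those whose two ends have degree two. Hence each isomorphism class arises from at most eight matchings.

Given an ordering, call a pair of leaves *open* if it would be free when added alone to $K$. Let $L$ be the number of open pairs. We claim that $L\ge n^{15/8}$ with probability $1-o(1)$.

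Fix leaves $u,w$. Their cell is interior with probability $1-O(R/n)$. Let $J,J'$ be the intervals of radius $2R$ around their positions. An interior pair is open if $K$ has no edge between $J$ and $J'$. Reveal the vertices in $J$. They have at most $15R$ neighbors, and $w$ is not one of them with probability $1-O(R/n)$. The other $4R$ positions of $J'$ avoid these neighbors with probability at least

$$(1-30R/n)^{4R}\ge e^{-240R^2/n}\ge n^{-1/10},$$

as $c$ is small. Thus $\mathbb E L=\Omega(n^{19/10})$.

Exchanging two vertices moves at most six edges of $K$ and at most $2n$ pairs of leaves. It therefore changes $L$ by at most $D=2n+12(4R+1)^2=O(n\log n)$. Revealing the ordering one position at a time gives a martingale with increments at most $D$. Azuma's inequality yields

$$\Pr(L\le\mathbb EL/2)\le\exp\big(-(\mathbb EL)^2/(8nD^2)\big)=o(1),$$

which proves the claim.

Fix an ordering with $L\ge n^{15/8}$. Some $e_i$ is open with probability at least $1-(1-n^{-1/8})^k=1-o(1)$. Condition on the first such index $i$ and on all $e_j$ with $j\ne i$. Then $e_i$ is uniform on the open pairs.

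All but $25kR^2$ of its possible values make it free in $G$. By (F4), these values give the same histogram, and hence the same output. That output is correct for at most eight values that complete a matching. So the probability that the added edges form a matching and the output is correct is at most

$$\frac{25kR^2+8}{n^{15/8}}+o(1)=o(1).$$

Since they form a matching with probability $1-o(1)$, some connected graph of maximum degree three is identified with probability $o(1)$. ∎
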